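# A short proof of universal purification dynamics in real and complex random-matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the purification scaling laws of Gerbino, Kim, Giachetti, De Luca and Turkeshi. The models are products of real or complex Ginibre matrices and continuous weak monitoring, started from the maximally mixed state. The universal moments follow from a second-order expansion of one time step. This also covers invariant Kraus ensembles satisfying moment conditions and, in continuous time, every Dyson index $\beta>0$. The Rényi and von Neumann entropies, through second order in the rescaled time $x$, follow from one stochastic identity for $\ln\det(1+s\rho)$. The term linear in $x$ that distinguishes the real class appears as an Itô correction. For $\beta=1,2$ we also prove that the Born-rule and forced-measurement entropies have a common scaling limit in the Ginibre and continuous models. No replica continuation is used.

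## Introduction

Repeated measurements remove entropy from a quantum system. When they are weak compared with the scrambling dynamics, this takes a time $t_{\rm P}$ exponential in the system size [1,2]. De Luca, Liu, Nahum and Zhou argued that the last stage of the process is described by universal functions of $x=t/t_{\rm P}$, and computed them for complex dynamics [3]. Solvable continuous-time models of this regime were studied in Refs. [4,5].

Gerbino, Kim, Giachetti, De Luca and Turkeshi found that real dynamics forms a second universality class [6]. Their main result has two parts. First, discrete and continuous random-matrix models have the same limiting moments, given by an explicit sum over partitions. Second, the entropies of these models behave at small $x$ as
$$
\mathcal S_n(x)=-\ln x+\text{const}+\begin{cases}O(x^2),&\beta=2\ \text{(complex)},\\ -c_nx+O(x^2),&\beta=1\ \text{(real)},\end{cases}\tag{1}
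$$
with explicit coefficients and $c_n>0$. Their derivation, the only one we know for the real class, uses commutant algebras and spherical functions in discrete time, and a Calogero–Sutherland mapping in continuous time. The entropies then require an enumeration of non-minimal paths, a resummation of zonal coefficients and a replica continuation. The last step is heuristic, and for Clifford circuits it is known to miss a term [7].

Here we replace these steps by two calculations. Expanding one time step to second order in $K^\dagger K-I$ gives the moments. Following $\ln\det(1+s\rho)$ along an explicit curve $s(x)$ gives all the entropies at once, for real values of the Rényi index and of the replica number. A short commutation argument transfers the entropies from continuous to discrete time.

The tools are classical. The generator below is the cut-and-join operator of Ref. [8], in its deformed form [9–11]. Its relation to matrix Brownian motion is developed in Ref. [12]. That invariant matrices commute in law is Gelfand's argument, known for matrix products as weak commutation [13]. We combine it with Trotter's form of Lindeberg's method [14]. Characteristics are a standard tool for Dyson Brownian motion [15,16]. Ref. [17] uses the same Wishart increment and real characteristics to obtain a deterministic limit in the earlier regime $x\sim1/q$, where $q$ is the dimension. For complex matrices, Ahn proved universality of the largest singular values [18], and Assiotis and Mirsajjadi studied the limiting dynamics of the characteristic polynomial [19].

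Section I states the result. Sections II and III derive the moments, Sec. IV treats the physical averages, and Sec. V computes the entropies.

## I. Models, averages, and main result

Let $\rho$ be the *unnormalized* $q\times q$ density matrix, started from $I/q$, with eigenvalues $y_i$. Set
$$
\alpha=2/\beta,\qquad b=\alpha-1,\qquad p_n=\operatorname{Tr}\rho^n,\qquad p_\mu=\prod_ip_{\mu_i},\qquad\hat\rho=\rho/p_1 .
$$
The entropies are $S_n=(1-n)^{-1}\ln\operatorname{Tr}\hat\rho^n$ and $S_1=-\operatorname{Tr}\hat\rho\ln\hat\rho$. For real $N\ge0$ define
$$
\langle F\rangle^{(N)}=\mathbb E[p_1^NF(\hat\rho)]\big/\mathbb E[p_1^N],\tag{2}
$$
discarding any trajectories with $\rho=0$. Born's rule is $N=1$, and forced measurements are $N=0$.

**Discrete time** ($\beta=1,2$). Each step is $\rho\mapsto K\rho K^\dagger$, with independent copies of a real or complex random matrix $K$. We call the ensemble *admissible* if the law of $H=K^\dagger K-I$ is invariant under orthogonal, respectively unitary, conjugation, and
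$$
\mathbb EH=0,\qquad\mathbb E[H_{ij}H_{kl}]=\epsilon(\delta_{il}\delta_{jk}+b\,\delta_{ik}\delta_{jl})+o(\epsilon),\qquad\mathbb E|H_{ij}|^m=o(\epsilon)\quad\text{for each }m\ge3.\tag{3}
$$
Here $0<\epsilon\to0$ as $q\to\infty$, and the errors are uniform in the indices. After $t$ steps the rescaled time is $t\epsilon$.

The *Ginibre model* has $K=G/\sqrt q$, where $G$ has independent standard Gaussian entries. Each $H_{ij}$ is then an average of $q$ independent centered variables, so $\mathbb E|H_{ij}|^m=O(q^{-m/2})$ and (3) holds with $\epsilon=1/q$. This remains true, uniformly in $d$, if $G$ is $q\times d$.

**Continuous time.** For $\beta=1,2$, let $\rho=K_x\rho_0K_x^\dagger$, where $dK_x=(\frac12dH-\frac18dH^2)K_x$ and $K_0=I$. The Hermitian Brownian increment $dH$ has covariance $(\delta_{il}\delta_{jk}+b\delta_{ik}\delta_{jl})dx$. This is the weak-measurement model of Ref. [6], with $x=4\Gamma t/q$. Its eigenvalues obey the classical equation [20]
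$$
dy_i=\sqrt\alpha\,y_i\,dB_i+\sum_{j\ne i}\frac{y_iy_j}{y_i-y_j}\,dx ,\tag{4}
$$
with independent Brownian motions $B_i$. For other $\beta>0$, the model is any continuous positive solution of (4); see Ref. [21] for existence.

The *scaling limit* is $q\to\infty$ at fixed $x>0$, with $t\epsilon\to x$ in discrete time.

Two further objects enter the statement. The first is the graph of pairings of $\{1,1^*,\dots,N,N^*\}$, where for $\beta=2$ each pair must contain exactly one starred element. A *flip* reconnects two pairs in another allowed way, and $A$ is the adjacency matrix for flips. A permutation $\sigma$ is identified with the pairing $\{k,\sigma(k)^*\}_k$, and $\mathbf 1$ is the identity.

The second is the expansion $p_\mu=\sum_\lambda\gamma^\lambda_\mu J_\lambda$ in Jack symmetric functions of parameter $\alpha$. These are normalized so that $p_1^N$ has coefficient one in $J_\lambda$ for $\lambda\vdash N$. We write $\lambda'$ for the conjugate partition.

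**Theorem.**

**(a)** *Let $\mu\vdash N$. For admissible ensembles ($\beta=1,2$) and for the continuous model (any $\beta>0$), in the scaling limit*
$$
\mathbb E[p_\mu]\longrightarrow\sum_{\lambda\vdash N}\gamma_\mu^\lambda\,e^{x\nu_\beta(\lambda)},\qquad\nu_\beta(\lambda)=\alpha\sum_i\binom{\lambda_i}2-\sum_i\binom{\lambda_i'}2 .\tag{5}
$$
*For $\beta=1,2$ this limit equals $[e^{xA}]_{\sigma,\mathbf 1}$, where $\sigma$ has cycle type $\mu$.*

**(b)** *Let $\beta\in\{1,2\}$ and let $N\ge0$ be real. For every partition $\mu$, the moment $\langle p_\mu\rangle^{(N)}$ has a scaling limit, common to all admissible ensembles and the continuous model. For every real $n>0$, the entropy $\langle S_n\rangle^{(N)}$ has a scaling limit $\mathcal S_n^{(N)}(x)$, common to the Ginibre and continuous models.*

**(c)** *Fix real $\beta>0$, $n>0$ and $N\ge0$, and put*
$$
a_n=\frac{n^{n-2}}{\Gamma(n)},\qquad R_n=\int_0^\infty(1+s)^{n-2}e^{-ns}ds=\frac{e^n\,\Gamma(n-1,n)}{n^{n-1}} .
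$$
*In the continuous model, uniformly in $0<x\le1$ and $q\ge x^{-4}$,*
$$
\begin{aligned}
\langle S_n\rangle^{(N)}={}&-\ln x-\frac{\ln a_n}{n-1}-\frac{b\,nR_n}2\,x\\
&+\left[\alpha\Big(\frac{n(5n+6)}{24}-\frac{nN}{2(n+1)}\Big)+b^2n^2\Big(\frac{R_n}3+\frac{(n-1)R_n^2}8-\frac5{24}\Big)\right]x^2+O(x^3).
\end{aligned}\tag{6}
$$
*At $n=1$ the constant term is $1-\gamma_{\rm E}$. In particular, (6) holds for $\mathcal S_n^{(N)}(x)$ when $\beta=1,2$.*

Since $b=0$ for $\beta=2$ and $b=1$ for $\beta=1$, Eq. (6) contains (1). For $\beta=1$ it is the general Rényi formula of Ref. [6]. For example,
$$
\begin{aligned}
\mathcal S_1^{(N)}&=-\ln x+1-\gamma_{\rm E}-\tfrac{R_1}2x+\big(\tfrac{17}{24}-\tfrac N2+\tfrac{R_1}3\big)x^2+O(x^3),\\
\mathcal S_2^{(N)}&=-\ln x-\tfrac12x+\big(\tfrac{21}8-\tfrac{2N}3\big)x^2+O(x^3).
\end{aligned}
$$

Below, $\|\cdot\|$ stands for any moment norm $(\mathbb E|\cdot|^j)^{1/j}$. A bound "in norm" holds for every finite $j$, with constants that may depend on $j$.

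## II. Discrete-time models: one step to second order

For a pairing $\pi$, let
$$
p_\pi(\rho)=\sum_{i_1,i_{1^*},\dots,i_N,i_{N^*}}\ \prod_{k=1}^N\rho_{i_ki_{k^*}}\prod_{\{k,l\}\in\pi}\delta_{i_ki_l}.
$$
Each loop of $\pi\cup\mathbf 1$ containing $n$ pairs of $\pi$ contributes a factor $p_n$. Thus $p_\sigma=p_\mu$ and $p_{\mathbf 1}=p_1^N$.

Replacing $\rho$ by $K\rho K^\dagger$ replaces each $\delta$ by an entry of $I+H$. Expand in $H$ and average. The linear terms vanish, and the covariance in (3) performs exactly the flips of the two pairs carrying an $H$.

To bound the remaining terms, take $\rho$ diagonal, as invariance allows. The weights $\prod_k\rho_{i_ki_{k^*}}$ are then nonnegative and sum to $p_1^N$. Hölder's inequality and (3) give
$$
\mathbb E\,p_\pi(K\rho K^\dagger)=p_\pi+\epsilon\sum_{\pi'}A_{\pi\pi'}\,p_{\pi'}+o(\epsilon)\,p_1^N,\tag{7}
$$
uniformly in $\rho$. This is our only use of (3). For general invariant ensembles, Ref. [6] assumes an expansion of this form.

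Since $p_1^N$ is itself one of the $p_\pi$, the vector $\mathbf m_t=(\mathbb Ep_\pi)_\pi$ satisfies
$$
\mathbf m_{t+1}=(1+\epsilon A)\mathbf m_t+o(\epsilon)|\mathbf m_t|
$$
in a space of fixed dimension. Initially $p_n=q^{1-n}$, so $\mathbf m_0(\pi)\to\delta_{\pi,\mathbf 1}$. Therefore
$$
\mathbb E[p_\pi]\longrightarrow[e^{xA}]_{\pi,\mathbf 1}.\tag{8}
$$

## III. Continuous-time model: the generator on power sums

The generator of (4) is
$$
D=\frac\alpha2\sum_iy_i^2\partial_i^2+\sum_{i<j}\frac{y_iy_j}{y_i-y_j}(\partial_i-\partial_j).\tag{9}
$$
Dividing $y_i^{n-1}-y_j^{n-1}$ by $y_i-y_j$ and using the chain rule, we find that on functions of the power sums
$$
D=\sum_{n\ge1}\Big[\frac n2\sum_{k=1}^{n-1}p_kp_{n-k}+b\binom n2p_n\Big]\frac\partial{\partial p_n}+\frac\alpha2\sum_{n,m\ge1}nm\,p_{n+m}\frac{\partial^2}{\partial p_n\partial p_m}.\tag{10}
$$
This operator does not depend on $q$, and it preserves the span of the $p_\mu$ with $\mu\vdash N$.

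The trace $p_1$ has no drift, and its quadratic variation is at most $\alpha p_1^2dx$. All its positive and negative moments are therefore bounded on bounded time intervals, uniformly in $q$. Since $p_\mu\le p_1^N$, Itô's formula gives a finite linear system for the moments, with solution
$$
\mathbb E[p_\mu]=(e^{xD}p_\mu)(\rho_0).\tag{11}
$$

For $\beta=1,2$, Eq. (10) simply lists the flips. Two loops of sizes $n$ and $m$ can be merged in $\alpha nm$ ways. Two pairs at distance $k$ along a loop of size $n$ admit one flip that cuts it into sizes $k$ and $n-k$. For $\beta=1$ they admit a second flip, which preserves the size. Hence
$$
Dp_\pi=\sum_{\pi'}A_{\pi\pi'}p_{\pi'},\tag{12}
$$
and (11) has the same limit as (8).

It remains to diagonalize $D$. The pair term in (9) sends $y_i^ky_j^l+y_i^ly_j^k$ to $-\min(k,l)$ times itself, plus monomials with exponents strictly between $k$ and $l$. So $D$ is triangular on monomial symmetric functions in the dominance order, with diagonal entries
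$$
\alpha\sum_i\binom{\lambda_i}2-\sum_{i<j}\lambda_j=\nu_\beta(\lambda).
$$
These increase strictly along that order, so $D$ has a triangular eigenbasis, unique up to scale. This is the standard characterization of the $J_\lambda$ [9, Theorem 3.1]. Thus (11) reads
$$
\mathbb E[p_\mu]=\sum_\lambda\gamma_\mu^\lambda e^{x\nu_\beta(\lambda)}J_\lambda(I/q).
$$
As $J_\lambda(I/q)\to1$, part (a) is proved. ∎

We will reuse one special case: the elementary symmetric function $e_k$ satisfies $De_k=-\binom k2e_k$.

## IV. Born-rule and forced averages: commuting the time steps

In this section $\beta\in\{1,2\}$ and $x>0$ is fixed.

### A. Convergence in law

Call $Tf(\rho)=\mathbb Ef(K\rho K^\dagger)$ an *invariant step* if the law of $K^\dagger K$ is conjugation invariant. The continuous semigroup $P_x$ is an example.

Invariant steps commute on functions of the spectrum. Indeed, only the law of $K^\dagger K$ matters, so we may assume that the law of $K$ is invariant under left and right rotations. By the singular value decomposition, such a matrix has the same law as its adjoint. Applying this to independent $K$, $K'$ and to their product gives
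$$
K'K\overset d=K^\dagger K'^\dagger\overset d=KK'.
$$

Let $T$ be an admissible step. By (7), (11) and (12), both $T$ and $P_\epsilon$ send $p_\mu$ to $p_\mu+\epsilon Dp_\mu+o(\epsilon)p_1^{|\mu|}$. In particular, each positive moment of $p_1$ stays bounded over $O(1/\epsilon)$ such steps.

This expansion extends to $F=\varphi(\mathbf p)$, where $\mathbf p=(p_1,\dots,p_m)$ and $\varphi$ is smooth with compact support. Given $\rho$, the function $F$ differs from its cubic Taylor polynomial at $\mathbf p(\rho)$ by at most $C|\mathbf p-\mathbf p(\rho)|^4$. This bound is a polynomial on which $1+\epsilon D$ vanishes at $\rho$, because $D$ has second order. Hence
$$
TF=F+\epsilon DF+o(\epsilon)(1+p_1)^{4m},\tag{13}
$$
and likewise for $P_\epsilon$. Commutation lets us apply the difference of the two steps directly to $F$:
$$
T^tF-P_{t\epsilon}F=\sum_{j=0}^{t-1}T^jP_\epsilon^{\,t-1-j}(T-P_\epsilon)F=t\cdot o(\epsilon)=o(1)\tag{14}
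$$
at every state of unit trace. Since $DF$ is bounded, $P_{t\epsilon}$ may be replaced by $P_x$.

To see that a limit exists, we compare two dimensions $Q\ge q$. In any dimension $d$, let $W_qf(\rho)=\mathbb Ef(G\rho G^\dagger/q)$, with $G$ Gaussian of size $q\times d$. This operator maps functions of the nonzero spectrum to functions of the nonzero spectrum. It acts as an invariant step with $\epsilon=1/q$, and (13) and (14) hold for it uniformly in $d$.

Now $W_qf(I_Q/Q)=W_Qf(I_q/q)$, since both sides average $f(GG^\dagger/qQ)$ over a $q\times Q$ Gaussian matrix. With $t=\lfloor xq\rfloor$, it follows that
$$
W_q^{t+1}F(I_Q/Q)=W_QW_q^tF(I_q/q)=W_q^tW_QF(I_q/q)=W_q^tF(I_q/q)+O(1/Q).
$$
Applying (14) at both ends shows that $P_xF(I_q/q)$ is a Cauchy sequence in $q$.

The power sums are tight, since $\mathbb Ep_1=1$ and $p_j\le p_1^j$. They therefore converge jointly in law, with the same limit in all the models. The limit of $p_1$ is positive, by the negative moments in Sec. III. Finally, $p_1^{N-|\mu|}p_\mu\le p_1^N$ is uniformly integrable. This proves the first statement of (b).

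### B. Entropies

We need to control the small eigenvalues. By the Cauchy–Binet formula, a Ginibre step multiplies $\mathbb Ee_k$ by $\prod_{j<k}(1-j/q)\le e^{-\binom k2/q}$. So in the continuous model, and in the Ginibre model with $t/q$ in place of $x$,
$$
\mathbb E\det(1+s\rho)\le\sum_k\frac{s^k}{k!}e^{-x\binom k2}\le e^{C(1+\ln^2s)} .
$$
Together with $0\le\ln\det(1+s\rho)\le sp_1$, this shows that for $0<m<1$
$$
p_m=\frac{m\sin\pi m}\pi\int_0^\infty s^{-m-1}\ln\det(1+s\rho)\,ds
$$
is bounded in norm, uniformly in $q$.

So is $1/p_1$. In the eigenbasis of $\rho$, a Ginibre step multiplies $p_1$ by a convex combination of the variables $(K^\dagger K)_{ii}$. These are Gamma variables of mean one and shape $\beta q/2$. By Jensen's inequality, each negative moment grows by a factor at most $1+O(1/q)$ per step.

Take $m=\frac12\min(n,1)$. Then
$$
0\le S_n\le S_m\le2\operatorname{Tr}\hat\rho^m=2p_m/p_1^m,\tag{15}
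$$
which is bounded in norm. By the Weierstrass theorem, for any $\delta>0$ the functions $z^n$ and $z\ln z$ can be approximated on $[0,1]$, within $\delta z^m$, by polynomials without constant term. Thus $\operatorname{Tr}\hat\rho^n$ and $S_1$ lie within $\delta\operatorname{Tr}\hat\rho^m$ of linear combinations of the $p_j/p_1^j$ with integer $j\ge1$. It follows that $(p_1,S_n)$ has a common limit law in the two models, and (15) gives convergence of the averages. This proves (b). ∎

## V. Small-$x$ expansion of the entropies

We now work in the continuous model, with any $\beta>0$, $0<x\le1$ and $q\ge x^{-4}$.

### A. The logarithmic determinant along a characteristic

Let $\Phi=\sum_i\ln(1+sy_i)$, $f_i=sy_i/(1+sy_i)$ and $\theta=s\partial_s$. Then $\sum f_i=\theta\Phi$ and $\sum f_i^2=(\theta-\theta^2)\Phi$. Equation (9) gives $D\Phi=-\frac\alpha2\sum_if_i^2-\sum_{i<j}f_if_j$, that is,
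$$
D\Phi=-\tfrac12(\theta\Phi)^2-\tfrac b2(\theta-\theta^2)\Phi .\tag{16}
$$
We follow the characteristics of the first term. For $w\ge0$ and $0\le r\le1$, evaluate $\Phi$ at time $rx$ and at
$$
s=u/x,\qquad u=we^{rw},\qquad\text{so that}\qquad\theta=\frac w{1+rw}\,\partial_w .
$$
Define $\Psi_r(w)=\Phi-(w+\frac12rw^2)/x$. Then $\theta\Phi=w/x+\theta\Psi$. The motion of $s$ adds $w\,\theta\Phi\,dr$ to Itô's formula, and completing the square gives the exact identity
$$
\boxed{\ \Psi_r=\Psi_0+\psi(rw)+M_r-\frac x2\int_0^r\big[(\theta\Psi)^2+b(\theta-\theta^2)\Psi\big]dr'\ }\tag{17}
$$
where
$$
\psi(w)=-\frac b2\big[w-\ln(1+w)\big],\qquad M_r(w)=\sqrt\alpha\int_0^{rx}\sum_if_i\,dB_i .
$$
The function $\psi$, absent for $\beta=2$, will produce the linear term in (1).

Write $F=\mathcal O(x^k)$ if $\|\partial_w^jF\|\le Cx^k(1+w)^C$ for each $j\ge0$, with $C$ independent of $x,q,r,w$. We use the same notation for functions of two variables $w_1,w_2$. Such bounds multiply, and they are preserved by $\theta$. For instance, $\Psi_0=q\ln(1+w/qx)-w/x=\mathcal O(x^2)$. One estimate allows us to iterate (17).

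**Lemma.** *$M=\mathcal O(1)$ and $\Psi=\mathcal O(1)$.*

*Proof.* We first bound $\Psi$ without derivatives. Put $\tau=rx$ and $\kappa=w/x$. Since $De_k=-\binom k2e_k$,
$$
e_k(\tau)=e_k(0)\,e^{-\tau\binom k2+L_k-[L_k]/2},\qquad dL_k=\sqrt\alpha\sum_i(y_i\partial_i\ln e_k)\,dB_i .
$$
The numbers $y_i\partial_i\ln e_k$ lie in $[0,1]$ and sum to $k$, so the quadratic variation satisfies $[L_k]\le\alpha kx$. Substituting into $e^\Phi=\sum_ks^ke_k$ gives
$$
e^{\Psi_r-\Psi_0}=\sum_k\omega_k\exp\Big(-\frac\tau2(k-\kappa)^2+\frac{\tau k}2+L_k-\frac12[L_k]\Big).
$$
Here $\omega_k\propto\binom qk(\kappa/q)^k$ is a binomial law, with mean in $[\kappa-\kappa^2/q,\kappa]$ and variance at most $\kappa$.

The expectation of the right side is at most $\sum_k\omega_ke^{xk/2}\le e^w$, which controls the upper tail. For the lower tail, Jensen's inequality gives
$$
\Psi_r-\Psi_0\ge\sum_k\omega_kL_k-C(1+w)^4,
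$$
and $\|L_k\|\le C\sqrt{kx}$. Hence $\|\Psi_r\|\le C(1+w)^4$.

Next we bound the derivatives crudely. Let $z_i=y_i/x$. For $j\ge1$, the $j$th $w$-derivatives of $\ln(1+uz_i)$ and of $f_i$ are bounded by $Cf_i$ if $w\ge1$, and by $C(z_i+z_i^j)$ if $w\le1$. We have $\sum f_i^2\le\sum f_i\le\Phi$, which has norm at most $C(1+w)^4/x$. Also, $D$ adds at most one part to a partition, and initially $p_j\le x^{j-1}$. So (11) gives $\mathbb Ep_\mu\le C\prod_ix^{\mu_i-1}$ up to time $x$, and therefore $\|\sum_iz_i^j\|\le C/x$.

These bounds give $\Psi=\mathcal O(x^{-1})$. Since $M$ is an integral over a time at most $x$, they also give $M=\mathcal O(1)$, by the Burkholder–Davis–Gundy inequality.

Finally, apply the Landau–Kolmogorov inequality on $[w,w+1]$:
$$
\sup\|\partial_w^j\Psi\|\le C\sup\|\Psi\|+C\big(\sup\|\Psi\|\,\sup\|\partial_w^{2j}\Psi\|\big)^{1/2}.
$$
It yields $\Psi=\mathcal O(x^{-1/2})$. Every term on the right of (17) is then $\mathcal O(1)$. ∎

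### B. Mean and covariance

By the Lemma and (17), $\Psi_r=\psi(rw)+M_r+\mathcal O(x)$. To find the covariance of $M$, set $g=\sum_if_i=w/x+\mathcal O(1)$. Partial fractions give
$$
\sum_if_i(w_1)f_i(w_2)=\frac{u_2g(w_1)-u_1g(w_2)}{u_2-u_1}=g(w_1)-\frac{u_1}{u[w_1,w_2]}\,g[w_1,w_2].
$$
The brackets denote divided differences, that is, averages of the derivative between $w_1$ and $w_2$. This operation on $g$ preserves $\mathcal O$-bounds. Indeed $u[w_1,w_2]\ge e^{r\max(w_1,w_2)}$, and its derivatives are bounded by constant multiples of itself. The Itô isometry therefore gives
$$
\mathbb E[M_r(w_1)M_r(w_2)]=\alpha\int_0^r\frac{u_2w_1-u_1w_2}{u_2-u_1}\,dr'+\mathcal O(x)=c(rw_1,rw_2)+\mathcal O(x).
$$
The integrand is $-\partial_{r'}\ln|u_1^{-1}-u_2^{-1}|$, so
$$
c(w_1,w_2)=\alpha\ln\frac{w_1^{-1}-w_2^{-1}}{w_1^{-1}e^{-w_1}-w_2^{-1}e^{-w_2}} .
$$

From now on $u=we^w$ and $\theta=v\partial_w$, with $v=w/(1+w)$. These are their values at $r=1$. At earlier times, $\theta$ acts in the same way on functions of $rw$. We have $\theta u=u$, $\theta w=v$ and $\theta v=v(1-v)^2$, and differentiating $c$ gives
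$$
(\theta_1+\theta_2)\,c=\alpha v_1v_2 .\tag{18}
$$
Hence the leading variance of $\theta M_1$, namely $V=\theta_1\theta_2c\,|_{w_1=w_2=w}$, satisfies $\theta V=\alpha(\theta v)^2$ and $V(0)=0$. This gives $V=\alpha(\frac12v^2-\frac23v^3+\frac14v^4)$.

Now average (17), using $\theta\psi=-\frac b2v^2$. We obtain $\mathbb E\Psi_1=\psi+x\chi+\mathcal O(x^2)$, where
$$
\chi=-\frac1{2w}\int_0^w\Big[V+\frac{b^2}4(2v^2-8v^3+5v^4)\Big]dw'=\frac{\alpha+5b^2}{24}(v^3-2v^2)+\frac{b^2}3v^2 .\tag{19}
$$
The integral is checked with $(wv^j)'=(j+1)v^j-jv^{j+1}$.

### C. Rényi and von Neumann entropies

A Mellin transform extracts the power sums. For smooth $F$ whose derivatives grow at most polynomially, set
$$
\Lambda_nF=\frac{n^{1-n}}{\Gamma(1-n)}\int_0^\infty u^{-n}F'\,dw=\frac{n^{1-n}}{\Gamma(j+1-n)}\int_0^\infty w^{j-n}(-\partial_w)^j\big(e^{-nw}F'\big)\,dw .
$$
The first expression holds for $0<\operatorname{Re}n<1$. The second follows by $j$ integrations by parts and extends it analytically to $0<\operatorname{Re}n<j+1$. It also shows that if $F=\mathcal O(x^k)$, then the supremum of $|\Lambda_nF|$ over a compact subset of $\operatorname{Re}n>0$ is $O(x^k)$ in norm.

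We need four identities, which it suffices to check for $0<n<1$:
$$
\Lambda_n\theta F=n\Lambda_nF,\qquad\Lambda_nw=1,\qquad\Lambda_n\ln(1+uz)=\frac{z^n}{na_n},\qquad\Lambda_n[w-\ln(1+w)]=(1-n)R_n .
$$
The first is an integration by parts, and the next two are Euler's Gamma and Beta integrals. For the last, insert $(1+w)^{-1}=n\int_0^\infty e^{-ns(1+w)}ds$.

Apply $\Lambda_n$ to $\Phi=(w+\frac12w^2)/x+\Psi_1$. Since $\theta(w+\frac12w^2)=w$, we get the exact formula
$$
p_n=a_nx^{n-1}(1+x\xi_n),\qquad\xi_n=n\Lambda_n\Psi_1 ,\tag{20}
$$
with $\xi_n$ bounded in norm. We also have $v^3-2v^2=(\theta^2-\theta)w$ and $v^2=\theta[w-\ln(1+w)]$. So (18) and (19) give, with no further integration,
$$
\begin{aligned}
\mathbb E\xi_n&=\frac b2n(n-1)R_n+n^2(n-1)\Big(\frac{\alpha+5b^2}{24}-\frac{b^2R_n}3\Big)x+O(x^2),\\
\operatorname{Cov}(\xi_n,\xi_m)&=\frac{\alpha\,n^2m^2}{n+m}+O(x).
\end{aligned}\tag{21}
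$$

By (20),
$$
S_n=-\ln x-\frac{\ln a_n+h_n}{n-1},\qquad h_n=\ln(1+x\xi_n)-n\ln(1+x\xi_1).
$$
The weight in (2) is $(1+x\xi_1)^N$, and $\mathbb E\xi_1=0$. Outside an event whose probability is smaller than any power of $x$, we have $|x\xi_m|\le\frac12$ for all $m$ in fixed small complex neighborhoods of $1$ and $n$. That event contributes negligibly: the weight is bounded in norm, and $\|S_n\|=O(1/x)$ by (15) and (20). Taylor expansion and (21) therefore give
$$
\begin{aligned}
\langle h_n\rangle^{(N)}&=x\,\mathbb E\xi_n+x^2\,\mathbb E\Big[N\xi_1(\xi_n-n\xi_1)-\tfrac12(\xi_n^2-n\xi_1^2)\Big]+O(x^3)\\
&=x\,\mathbb E\xi_n+x^2\Big[\frac{\alpha Nn(n-1)}{2(n+1)}-\frac{\alpha n(n^2-1)}4-\frac{(\mathbb E\xi_n)^2}2\Big]+O(x^3).
\end{aligned}
$$
Dividing by $1-n$ gives (6) for $n\ne1$. For $n=1$, the quotient $h_n/(n-1)$ is replaced by $\partial_nh_n$. On the good event the Taylor remainder is analytic and uniformly bounded near $n=1$, as are the errors in (21). Cauchy's estimate then allows us to differentiate the expansion. This proves (c). ∎

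For $\beta=1,2$ and integer $n\ge2$, the same argument justifies the replica prescription of Refs. [3,6] at every order. By (a), the scaling limit of each $\mathbb E[\xi_1^i\xi_n^j]$ is an entire function of $x$ divided by a power of $x$. It is bounded as $x\to0$, so it is entire. The coefficients in the expansion of
$$
\mathbb E\big[(1+x\xi_1)^{N-nk}(1+x\xi_n)^k\big]
$$
are thus polynomials in $N$ and $k$, determined by integers $N\ge nk\ge0$. Their $k$-derivatives at zero are, term by term, the coefficients of the asymptotic expansion of $\mathbb E[p_1^Nh_n]$.

## VI. Conclusions

The discrete and continuous models share their scaling limit because one time step has the same second-order expansion in both. The symmetry class enters through the single parameter $b=2/\beta-1$. The incomplete Gamma function in the real class is the Mellin transform of the Itô correction $\psi$.

We have not recomputed the coefficients beyond $x^2$ tabulated in Ref. [6], nor examined its approximate Borel–Padé resummation. For $\beta\ne1,2$, Eq. (6) holds uniformly in large $q$, but we have not shown that the entropies converge as $q\to\infty$. The reduction of spatially local circuits to these random-matrix models remains a physical hypothesis, as it is in Refs. [3,6].
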